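\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\CLS}{C_{\mathrm{LS}}}

\begin{document}

\title[Log-Sobolev inequalities for compact PJMP]{Log-Sobolev inequalities for compact degenerate pure jump Markov processes on graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the log-Sobolev inequality for the compact network of Galves--L\"ocherbach neurons considered by Hodara and Papageorgiou, when the synaptic graph has bounded degree and the intensity is bounded above and below. For connected networks with symmetric unit weights we decide when the invariant measure satisfies the inequality uniformly in the number $N$ of neurons. If a neuron can store two or more inputs, it never does. If a neuron can store only one, we express the optimal constant through packing numbers of the graph, up to factors depending on the degree. On vertex-transitive graphs it is then of order $1+\diam\cdot\log N/N$. For general weights whose non-zero values are bounded below, the semigroup at a fixed time satisfies the inequality with a constant $O(\log N)$, and this order is attained.
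\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask whether the compact neural network of Hodara and Papageorgiou \cite{H-P} satisfies the log-Sobolev inequality with a constant that stays bounded as the network grows. For the Poisson process the inequality is false, because of the factorial tails of the Poisson law. A cap on the membrane potentials removes these tails from every single neuron. We will see that they can come back through space: a configuration may reveal that $\ell$ neurons spiked in a prescribed order, an event of probability about $1/\ell!$. Whether this destroys the inequality depends on the cap and on the geometry of the synaptic graph $G$.

We work with $N$ neurons and graphs of bounded degree. For the semigroup $P_t$ and an arbitrary initial configuration we first prove
\[
\Ent_{P_t}(f^2)(x)\le \alpha(t)\log N\; P_t\Gamma(f,f)(x).
\]
Next we consider connected networks with symmetric unit weights, started in the domain of the invariant measure $\pi$. If the potentials take only two values, we obtain for all large times
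\[
\Ent_{P_t}(f^2)(x)\le C\,\Theta(G)\,P_t\Gamma(f,f)(x),
\]
where $\Theta(G)$ is an explicit geometric quantity. Our main result is that $\Theta(G)$ is then the exact order of the best constant in
\[
\Ent_\pi(f^2)\le \CLS\,\pi(\Gamma(f,f)),
\]
whereas with three or more values $\CLS$ diverges with $N$ whatever the geometry. The notation is explained in subsection \ref{sub:LS}.

\subsection{the neuroscience framework}
In the models going back to Galves and L\"ocherbach \cite{G-L}, a neuron spikes at a rate determined by its membrane potential. The spike resets this potential to zero and raises the potentials of the postsynaptic neurons. The version of \cite{H-P} is a pure jump Markov process (PJMP): nothing moves between spikes, and an input that would push a potential above a cap $m$ is discarded.

A potential is therefore a partial record of the spikes that a neuron has received since it last fired, and $m$ measures the size of this record. At the smallest size a neuron only remembers whether it has received some input, so it is either at rest or active.

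\subsection{the model}
Let $V=\{1,\dots,N\}$ with $N\ge2$, and $D=[0,m]^N$. The process $X_t$ on $D$ has generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{i=1}^N\phi(x^i)\left[f(\Delta_i(x))-f(x)\right],
\end{equation}
where
\begin{equation}\label{delta}
(\Delta_i(x))^j=\begin{cases}
0& j=i,\\
x^j+W_{i\to j}& j\ne i,\ x^j+W_{i\to j}\le m,\\
x^j& j\ne i,\ x^j+W_{i\to j}> m.
\end{cases}
\end{equation}
The cap is tested at the receiving neuron, as in \cite{Pa}. We assume that, for some positive constants $\delta,\Phi,w$,
\begin{equation}\label{ass}
\delta\le\phi\le\Phi\ \text{ on }[0,m],\qquad W_{i\to j}\in\{0\}\cup[w,\infty).
\end{equation}
In the \emph{synaptic graph} $G$, two distinct neurons are neighbours, $i\sim j$, if $W_{i\to j}+W_{j\to i}>0$. Distances refer to $G$, and $d$ is an upper bound on its degrees. We call the network \emph{symmetric} if $G$ is connected, $W_{i\to j}=1$ whenever $i\sim j$, and $m$ is a positive integer.

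The $j$-th coordinate of $\Delta_i(x)$ depends only on $x^j$, and vanishes if $i=j$. Hence the outcome of a spike sequence in which every neuron occurs does not depend on the starting point. These outcomes form a finite, closed and irreducible set $\hat D$. It is the domain, that is the support, of the unique invariant probability measure $\pi$. Writing $\pi_t(x,y)=\PP_x(X_t=y)$, we have $\pi_t(x,y)\to\pi(y)$ as $t\to\infty$.

\subsection{log-Sobolev inequalities}\label{sub:LS}
All test functions are bounded. We write $P_tf(x)=\E_xf(X_t)$ and
\[
\Gamma(f,f)(x)=\frac12\sum_{i=1}^N\phi(x^i)\left[f(\Delta_i(x))-f(x)\right]^2
\]
for the carr\'e du champ. For a probability measure $\nu$ and $g\ge0$, let $\Ent_\nu(g)=\nu(g\log g)-\nu(g)\log\nu(g)$. For $\nu=\pi_t(x,\cdot)$ we denote this by $\Ent_{P_t}(g)(x)$. The measure $\nu$ satisfies the log-Sobolev inequality with constant $C$ if, for all $f$,
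\[
(LS)\qquad \Ent_\nu(f^2)\le C\,\nu(\Gamma(f,f)).
\]
The best constant for $\nu=\pi$ is denoted by $\CLS$. The inequality $(LS)$ implies the Poincar\'e inequality with constant $C/2$, as well as the modified inequality $\Ent_\nu(g)\le C\nu(\Gamma(g,g)/g)$.

The failure of $(LS)$ for Poisson type processes led to the modified inequalities of \cite{A-L} and \cite{Wu}. For the present model, Poincar\'e type inequalities were obtained in \cite{H-P}, see also \cite{H-P2}. A modified log-Sobolev inequality, with additional terms containing the carr\'e du champ after one and two jumps, was obtained in \cite{Pa}. The constants of \cite{H-P} and \cite{Pa} depend on the network through quantities such as the number of configurations and $\min_{\hat D}\pi$. The general passage from Poincar\'e to $(LS)$ on a finite space \cite{D-SC} loses a further factor $\log(1/\min_{\hat D}\pi)$. Criteria that give $(LS)$ uniformly in the volume, such as \cite{C-L-V}, concern Markov random fields with conditional probabilities bounded below, a structure that we do not have for $\pi$.

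We begin with general networks and general initial configurations.

\begin{theorem}\label{thm1}
Consider the process (\ref{gen})--(\ref{ass}). For all $x\in D$ and $t>0$,
\[
\Ent_{P_t}(f^2)(x)\le\alpha(t)\log N\;P_t\Gamma(f,f)(x),
\]
where $\alpha(t)$ depends only on $t,d,\delta,\Phi$ and $m/w$. There is no $t>0$ for which $\log N$ can be replaced, for all such networks, by a function of smaller order.
\end{theorem}

Our $\alpha(t)$ grows exponentially in $t$. To state bounds that are uniform in time we need some geometry. For $\emptyset\ne S\subsetneq V$ and an integer $r\ge1$, let $n_r(S)$ be the largest number of vertices that are at distance at least $r$ from each other and from $V\setminus S$. Set
\begin{equation}\label{Theta}
\Sigma(S)=\sum_{r\ge1}n_r(S),\qquad \Theta(G)=\max_{\emptyset\ne S\subsetneq V}\frac{\Sigma(S)}{|S|}.
\end{equation}
Since $n_1(S)=|S|$, we have $\Theta(G)\ge1$.

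\begin{theorem}\label{thm2}
Consider a symmetric network, and suppose that either
\begin{itemize}
\item[(i)] $m=1$ and $\Lambda=\Theta(G)$, or
\item[(ii)] $\phi$ is constant and $\Lambda=\log N$.
\end{itemize}
There are $C$ and $t_1$, depending only on $d$ and $m$, such that for all $x\in\hat D$ and $t\ge t_1/\phi(1)$,
\[
\Ent_{P_t}(f^2)(x)\le\frac{C\Lambda}{\phi(1)}\,P_t\Gamma(f,f)(x).
\]
\end{theorem}

For the invariant measure we also have lower bounds, valid for every intensity. Recall that a path is \emph{induced} if its only adjacent vertices are the consecutive ones.

\begin{theorem}\label{thm3}
Consider a symmetric network.
\begin{itemize}
\item[(i)] If $m=1$, then, with positive $c$ and $C$ depending only on $d$,
\[
c\,\Theta(G)\le\phi(1)\,\CLS\le C\,\Theta(G).
\]
\item[(ii)] If $m\ge2$ and $G$ contains an induced path with $\ell$ vertices, then
\[
\CLS\ge\frac1{(d+1)\Phi}\log\frac{\delta\ell}{e\Phi}.
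\]
If moreover $\phi$ is constant, then $\phi(1)\CLS\le C\log N$, with $C$ depending only on $d$ and $m$.
\end{itemize}
\end{theorem}

\begin{cor}\label{cor}
Along a sequence of symmetric networks with fixed $d,m,\phi$ and $N\to\infty$, the constant $\CLS$ is bounded if and only if $m=1$ and $\Theta(G)$ is bounded. If $m=1$ and $G$ is vertex-transitive, then, up to factors depending only on $d$,
\[
\phi(1)\,\CLS\asymp 1+\frac{\diam(G)}{N}\log N .
\]
\end{cor}

For example, let $m=1$. The constant is of order $\log N$ on a cycle, and is bounded on the tori $(\Z/n\Z)^k$ of any fixed dimension $k\ge2$. On a torus of length $n$ and width $h\le n$ it is of order $1+(\log n)/h$, so the transition takes place at logarithmic width. For $m\ge2$ and constant $\phi$ it is of order $\log N$ on all these graphs.

For $m\ge2$ we leave two things open. We give no upper bound on $\CLS$ when $\phi$ is not constant, and our two bounds differ in order on graphs with only short induced paths.

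The role of the geometry can be understood as follows. In a symmetric network with $m=1$, a spike of a resting neuron does not change a configuration of $\hat D$. So only the value $\phi(1)$ matters, and under $\pi$ the resting neurons are the local minima of independent labels, the times since the last spikes. Such sets of local extrema are studied in \cite{B-B-S} and \cite{B-P}. In a region without resting neurons, every neuron needs a neighbour that spiked more recently. On a line this forces a long ordered chain. In the plane the order can be arranged along a branching forest, at a bounded cost per neuron.

The main difficulty is to pass from such estimates for single events to an inequality for all functions. One cannot simply tensorise over the labels, since resampling a continuous variable satisfies no log-Sobolev inequality. We use instead the global hypercontractivity of Keevash, Lifshitz, Long and Minzer \cite{K-L-L-M}, see also \cite{K-L-M}. It reduces the problem to showing that no rare set of configurations becomes likely when the spike trains of a few neurons are prescribed.

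The three theorems are proved in sections \ref{sec2}, \ref{sec3} and \ref{sec4} respectively.

\section{proof of the log-Sobolev inequality for general initial configurations}\label{sec2}

\subsection{Technical results}
We use the usual construction by thinning. A \emph{letter} is a pair $a=(i,z)\in V\times[0,\Phi]$. It acts by $xa=\Delta_i(x)$ if $z\le\phi(x^i)$, and $xa=x$ otherwise. A word acts letter by letter from left to right. Let $\lambda$ be the product of counting measure and Lebesgue measure on the letters, with total mass $M=N\Phi$. If letters arrive as a Poisson process of intensity $ds\,\lambda(da)$, then $X_s=x\omega_s$, where the random word $\omega_s$ has law
\[
e^{-Ms}\sum_{n\ge0}\frac{s^n}{n!}\lambda^{n}.
\]
Call two letters \emph{close} if their neurons are at distance at most $2$. Letters that are not close read and modify disjoint sets of coordinates, so they commute. The letters close to a given one have measure at most $b=(d^2+1)\Phi$.

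As stressed in \cite{H-P}, the process lacks the translation property, which would move an additional spike from the beginning of a trajectory to its end. The first lemma is a substitute. Define
\[
J_sf(x)=\int\E\left[f(xa\omega_s)-f(x\omega_s)\right]^2\lambda(da),
\]
so that $J_0f=2\Gamma(f,f)$.

\begin{Lemma}\label{slide}
For all $s\ge0$ we have $J_sf\le2\gamma(s)P_s\Gamma(f,f)$, where $\gamma(s)=9^{1+4bs}$.
\end{Lemma}

\begin{proof}
For a word $u=a_1\dots a_n$, we indicate the deletion of positions by superscripts. The \emph{chain} from position $j$ starts at $j$, and repeatedly passes to the first later position whose letter is close to the current one. Let $k(j)$ be its last position.

Consider the operation that exchanges two consecutive letters if they are not close, and does nothing otherwise. It preserves $\lambda^n$ and the action of the word. Apply it successively at the positions $(j,j+1),\dots,(n-1,n)$, as in Sch\"utzenberger's promotion \cite{St}. Each letter of the chain moves to the right until it meets the next one, and $a_{k(j)}$ arrives at the end. The first $n-1$ letters of the resulting word act as $u^{k(j)}$ does. Therefore, for every fixed $j$,
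\begin{equation}\label{promo}
\int\left[f(xu)-f(xu^{k(j)})\right]^2\lambda^n(du)=\int J_0f(xv)\,\lambda^{n-1}(dv).
\end{equation}

Let $\|\cdot\|$ be the $L^2$ norm for the measure $e^{-Ms}\sum_{n\ge0}\frac{s^n}{n!}\lambda^{n+1}$ on words $u=a_1\dots a_{n+1}$. Then $J_sf(x)=\|f(xu)-f(xu^1)\|^2$. With $k=k(1)$, we have $f(xu)-f(xu^1)=\mathbf{I}+\mathbf{II}+\mathbf{III}$, where
\begin{gather*}
\mathbf{I}=f(xu)-f(xu^k),\qquad
\mathbf{II}=1_{\{k>1\}}\left[f(xu^k)-f(xu^{1,k})\right],\\
\mathbf{III}=1_{\{k>1\}}\left[f(xu^{1,k})-f(xu^1)\right].
\end{gather*}
By (\ref{promo}), $\|\mathbf{I}\|^2=P_sJ_0f(x)$.

For the second term, fix $j\in\{2,\dots,n+1\}$. If $k=j$, then $a_j$ is close to the last letter of the chain from position $1$ in the word $a_1\dots a_{j-1}$. Integrating out $a_j$ and summing over $j$ gives
\[
\int\mathbf{II}^2\,d\lambda^{n+1}\le nb\int\left[f(xv)-f(xv^1)\right]^2\lambda^n(dv),
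\]
and so $\|\mathbf{II}\|^2\le bs\,J_sf(x)$.

For the third term, suppose that the second position of the chain is $j$. Then $a_1$ is close to $a_j$, and $k=k(j)$ does not depend on $a_1$. We integrate out $a_1$, apply (\ref{promo}) to $u^1$ and sum over $j$, to get
\[
\int\mathbf{III}^2\,d\lambda^{n+1}\le nb\int J_0f(xv)\,\lambda^{n-1}(dv).
\]
So $\|\mathbf{III}\|^2\le bs\,P_sJ_0f(x)$.

If $bs\le1/4$, the triangle inequality now yields $\sqrt{J_sf}\le\frac32\sqrt{P_sJ_0f}+\frac12\sqrt{J_sf}$. As $J_sf$ is finite, $J_sf\le9P_sJ_0f$. Applying this to $y\mapsto f(y\omega')$ and averaging over an independent copy $\omega'$ of $\omega_{s'}$, we obtain $J_{s+s'}f\le9P_sJ_{s'}f$ for every $s'$. The lemma follows by iteration.
\end{proof}

We next compare the transition probabilities from $x$ and from $\Delta_i(x)$. If $\pi_s(x,y)>0$, let $\bar n$ be the expected length of $\omega_s$ given $x\omega_s=y$. From the law of $\omega_s$,
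\begin{equation}\label{size}
\int\PP(xa\omega_s=y)\,\lambda(da)=\int\PP(x\omega_sa=y)\,\lambda(da)=\frac{\bar n}{s}\,\pi_s(x,y).
\end{equation}

\begin{Lemma}\label{ratio}
For all $x,y,i$ and $s>0$ we have $\pi_s(\Delta_i(x),y)\le N^2R(s)\,\pi_s(x,y)$, where
\[
R(s)=\frac{e\Phi}{\delta}+\Big(\frac{1+m/w}{\delta s}\Big)^2 .
\]
\end{Lemma}

\begin{proof}
We may assume that some spike sequence leads from $x$ to $y$, since otherwise both sides vanish. For each neuron $j$, mark its last spike and the later spikes that actually raise its potential. If $j$ never spikes, mark all the spikes that raise its potential. Deleting the unmarked spikes changes no coordinate of the outcome. Hence $y$ is reached with $k\le N(1+m/w)$ spikes, and $\pi_s(x,y)\ge e^{-Ms}(\delta s)^k/k!$. By Jensen's inequality,
\[
e^{\bar n}\le\frac{\E\, e^{|\omega_s|}}{\pi_s(x,y)}\le e^{eMs}\frac{k!}{(\delta s)^k}\le\exp\Big(eMs+\frac{k^2}{\delta s}\Big).
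\]
The left side of (\ref{size}) is at least $\delta\,\pi_s(\Delta_i(x),y)$, and $\bar n/(\delta s)\le N^2R(s)$.
\end{proof}

\subsection{proof of Theorem \ref{thm1}}
We use the semigroup method. Bounded ratios allow us to compare the entropy production with the carr\'e du champ of the square root at a logarithmic price, as in \cite{S-T-Y}.

Let $\psi(r)=r\log r-r+1$. The function $z\mapsto\psi(z^2)$ vanishes with its derivative at $1$, and its second derivative is $4+4\log z$. Thus
\[
\psi(r)\le(2+\log_+r)(\sqrt r-1)^2 .
\]
Replacing $f$ by $|f|+\varepsilon$, we may assume that $f$ is bounded away from zero. Let $g_s=P_sf^2$. By Lemma \ref{ratio}, $g_s\circ\Delta_i\le N^2R(s)g_s$. By the triangle inequality in $L^2$, $2\Gamma(\sqrt{g_s},\sqrt{g_s})\le J_sf$. Therefore
\begin{align*}
\left[\Ge(g_s\log g_s)-(1+\log g_s)\Ge g_s\right](y)
&=\sum_i\phi(y^i)\,g_s(y)\,\psi\Big(\frac{g_s(\Delta_i(y))}{g_s(y)}\Big)\\
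&\le\left(2+\log(N^2R(s))\right)J_sf(y).
\end{align*}
Applying $P_{t-s}$ to the left side gives $-\frac{d}{ds}P_{t-s}(g_s\log g_s)$. We integrate over $s$ and use Lemma \ref{slide}:
\[
\Ent_{P_t}(f^2)(x)\le 2\int_0^t\left(2+2\log N+\log R(s)\right)\gamma(s)\,ds\;P_t\Gamma(f,f)(x).
\]
Since $\log R$ is integrable at $0$ and $N\ge2$, this is the asserted inequality.

To see that $\log N$ is needed, take the symmetric network on the path $1,\dots,N$ with $m=2$ and $\phi\equiv\Phi=1$. Let $x=(2,\dots,2)$ and $y=(0,1,\dots,1)$. The spikes $N,N-1,\dots,1$ lead from $x$ to $y$. Conversely, suppose that $X_t=y$. Then every neuron has spiked. Since $y^1=0$, the last spike of $1$ comes after that of $2$. This accounts for the single input of neuron $2$, whose last spike therefore comes after that of $3$, and so on. Hence $0<\pi_t(x,y)\le1/N!$.

The configuration $X_t$ is determined by the last two spikes of each neuron, and given these, the earlier spikes form Poisson processes on subintervals of $[0,t]$. So $\bar n\le N(2+t)$. For $f=1_{\{y\}}$, (\ref{size}) gives
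\[
2P_t\Gamma(f,f)(x)\le\Big(N+\frac{\bar n}t\Big)\pi_t(x,y)\le2N\Big(1+\frac1t\Big)\pi_t(x,y),
\]
while $\Ent_{P_t}(f^2)(x)\ge\pi_t(x,y)\log N!$. The best constant is thus at least $\frac{t}{1+t}(\log N-1)$. \qed

\section{proof of the log-Sobolev inequality for initial configurations in the domain of the invariant measure}\label{sec3}

\subsection{Technical results}
We start with a criterion for functions of independent random elements $\xi_1,\dots,\xi_N$. Let $E_i$ denote integration over $\xi_i$, and put
\[
L_i=I-E_i,\qquad L_S=\prod_{i\in S}L_i,\qquad T_\rho=\prod_{i}(E_i+\rho L_i),\qquad \In(F)=\sum_i\|L_iF\|_2^2 .
\]
Thus $T_{e^{-u}}=\exp(-u\sum_iL_i)$ is a symmetric Markov semigroup with Dirichlet form $\In$. We write $\xi_S=(\xi_i)_{i\in S}$.

\begin{Lemma}\label{crit}
Let $Y$ be a function of $(\xi_1,\dots,\xi_N)$ with finitely many values. Let $K\ge1$ and $0<\eta\le1$. Suppose that for every set $A$ and every $S\subset V$, almost surely,
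\begin{equation}\label{harnack}
\PP(Y\in A\mid\xi_S)\le K^{|S|}\,\PP(Y\in A)^{\eta}.
\end{equation}
Then every $F=f(Y)$ satisfies $\Ent(F^2)\le\eta^{-1}(200+16\log K)\,\In(F)$.
\end{Lemma}

\begin{proof}
The first two steps are a form of the hypercontractivity and small set expansion theorems of \cite{K-L-L-M} and \cite{K-L-M}. We include a short proof for arbitrary probability spaces. The third step is the truncation method of \cite{B-C-L-S}.

\emph{Step 1.} For $0\le\rho\le1/2$ and any bounded function $H$ of the $\xi_i$ with values in a Hilbert space,
\begin{equation}\label{hyper}
\E|T_\rho H|^4\le\sum_{S\subset V}(3\rho^4)^{|S|}\,\E\left[\Big(\E\big[|L_SH|^2\,\big|\,\xi_S\big]\Big)^2\right].
\end{equation}
For one variable, write $H=h+g$ with $h=\E H$. Since $(y+z)^2\le\frac32y^2+3z^2$,
\begin{align*}
\E|h+\rho g|^4&=|h|^4+2\rho^2|h|^2\,\E|g|^2+\E\left(2\rho\langle h,g\rangle+\rho^2|g|^2\right)^2\\
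&\le|h|^4+8\rho^2|h|^2\,\E|g|^2+3\rho^4\E|g|^4\le\left(\E|H|^2\right)^2+3\rho^4\E|g|^4 .
\end{align*}
For $N$ variables, let $T'$ be the product of the first $N-1$ factors of $T_\rho$. The case of one variable gives
\[
\E|T_\rho H|^4\le\E\left(E_N|T'H|^2\right)^2+3\rho^4\,\E|T'L_NH|^4 .
\]
In the first term we apply the induction hypothesis to $H$, viewed as a function of $\xi_1,\dots,\xi_{N-1}$ with values in the square integrable functions of $\xi_N$. In the second we apply it to $L_NH$ with $\xi_N$ fixed. This produces the terms of (\ref{hyper}) with $N\notin S$ and $N\in S$ respectively.

\emph{Step 2.} Let $B=\{Y\in A\}$, $a=\PP(B)$ and $H=T_{1/2}1_B$. Since $0\le H\le1$, expanding $L_S$ gives
\[
(L_SH)^2\le2^{|S|}\sum_{S'\subset S}\Big(\prod_{i\in S'}E_i\Big)H .
\]
The conditional expectation of each summand given $\xi_S$ is a convex combination of the $\PP(B\mid\xi_{S''})$ with $S''\subset S$. By (\ref{harnack}), $\E[(L_SH)^2\mid\xi_S]\le(4K)^{|S|}a^\eta$. With $\rho=\frac12K^{-1/4}$, (\ref{hyper}) yields
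\[
\|T_{\rho/2}1_B\|_4^4\le a^\eta\sum_S3^{|S|}\|L_SH\|_2^2=a^\eta\Big\langle H,\prod_i(I+3L_i)H\Big\rangle=a^{1+\eta},
\]
because $\prod_i(I+3L_i)$ is the inverse of $T_{1/4}$. Put $u=\log(2/\rho)$. By H\"older's inequality,
\begin{equation}\label{sse}
\langle1_B,T_{e^{-u}}1_B\rangle\le a^{1+\eta/4}.
\end{equation}

\emph{Step 3.} Let $F=f(Y)\ge0$ with $\E F^2=1$. For $k\ge0$ set
\[
a_k=\PP(F>2^k),\qquad F_k=\min\{(F-2^k)_+,2^k\},\qquad b_k=\E F_k^2 .
\]
Then $a_k\le4^{-k}$, $\sum_k4^ka_k\le4/3$ and $b_k\ge4^ka_{k+1}$. Also $\sum_k\In(F_k)\le\In(F)$, since the absolute increments of the $F_k$ between two points add up to at most that of $F$. If $b_k>0$, Jensen's inequality for the spectral measure of $F_k$ and (\ref{sse}) give
\[
b_k\,e^{-u\In(F_k)/b_k}\le\langle F_k,T_{e^{-u}}F_k\rangle\le4^ka_k^{1+\eta/4}.
\]
Taking logarithms,
\[
u\,\In(F_k)\ge\frac\eta4b_k\log\frac1{a_k}-b_k\log\frac{4^ka_k}{b_k}\ge\frac{\eta\log4}4\,k\,4^ka_{k+1}-4^ka_k .
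\]
The resulting bound is trivial if $b_k=0$. Splitting according to $F\le 2$ and $2^{k+1}<F\le2^{k+2}$, we obtain
\[
\E[F^2\log F^2]\le\log16+16\log4\sum_{k\ge0}k\,4^ka_{k+1}\le\frac{64u\,\In(F)+100}{\eta}.
\]
By homogeneity, and since $\In(|F|)\le\In(F)$, every $F=f(Y)$ satisfies $\eta\Ent(F^2)\le64u\,\In(F)+100\,\E F^2$. We apply this to $F-\E F$. Rothaus' lemma $\Ent(F^2)\le\Ent((F-\E F)^2)+2\Var(F)$ \cite[Lemma 5.1.4]{B-G-L} and the Efron--Stein inequality $\Var(F)\le\In(F)$ then give $\eta\Ent(F^2)\le(64u+102)\In(F)$. Finally $64u=64\log4+16\log K$.
\end{proof}

The second ingredient is geometric. Let $G$ be connected and $\emptyset\ne S\subsetneq V$. A \emph{forest on $S$} assigns to each $v\in S$ a neighbour $p(v)$, its parent, in such a way that each sequence $v,p(v),p^2(v),\dots$ ends in $V\setminus S$. Let $h_v$ be the number of descendants of $v\in S$, including $v$. We will use the hook formula for forests \cite[Section 5.1.4, Exercise 20]{Kn}: for i.i.d.\ continuous labels $z_v$,
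\begin{equation}\label{hook}
\PP\left(z_{p(v)}<z_v\text{ whenever }v,p(v)\in S\right)=\prod_{v\in S}\frac1{h_v}.
\end{equation}

\begin{Lemma}\label{forest}
\begin{itemize}
\item[(a)] Some forest on $S$ satisfies $\sum_v\log h_v\le16\,\Sigma(S)$.
\item[(b)] Every forest on $S$ satisfies $\Sigma(S)\le3|S|+8\sum_v\log h_v$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Choose $k_0$ with $2^{k_0+1}>N$ and let $B_{k_0+1}=V\setminus S$. For $k=k_0,\dots,0$ we enlarge $B_{k+1}$ as follows. As long as some vertex is at distance at least $2^k$ from the current set, we follow a shortest path from this vertex to $B_{k+1}$ until it first meets the current set. We add the new vertices of the path, each with its successor as parent. The final set is $B_k$, and every vertex is at distance less than $2^k$ from it. In particular $B_0=V$, and we have built a forest on $S$.

Say that the vertices of $B_k\setminus B_{k+1}$ have level $k$, and let $\nu_k$ be their number. The parent of such a vertex is one step closer to $B_{k+1}$. So every sequence $v,p(v),\dots$ contains fewer than $2^{k+1}$ vertices of level $k$, and the $h_v$ of level $k$ sum to at most $2^{k+1}|S|$. From $\log h\le k\log4+4^{-k}h$ we get
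\begin{equation}\label{levels}
\sum_v\log h_v\le\log4\sum_kk\nu_k+4|S|.
\end{equation}

Fix $r\ge1$. On each path added at a level $k$ with $2^{k-1}\ge r$, mark the vertices whose distance from the starting vertex is a multiple of $r$ and at most $2^{k-1}$. They make up at least a fraction $1/(4r)$ of the vertices added by this path. They are at distance at least $r$ from each other, as the path is a geodesic, and at distance at least $2^{k-1}\ge r$ from everything present before it. Hence
\[
\Sigma(S)\ge\sum_{r\ge1}\frac1{4r}\sum_{k:\,2^{k-1}\ge r}\nu_k\ge\frac18\sum_kk\nu_k .
\]
With (\ref{levels}) and $|S|\le\Sigma(S)$ this proves (a), since $8\log4+4<16$.

(b) Take $n_{4r}(S)$ vertices $v$ as in the definition of this number. The vertices $p^j(v)$ with $r\le j<2r$ are all distinct, lie in $S$, and have more than $r$ descendants. Therefore
\[
\sum_v\log h_v\ge\sum_{r\ge1}\frac{\#\{v:h_v>r\}}{r+1}\ge\frac12\sum_{r\ge1}n_{4r}(S).
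\]
As $n_r(S)$ is non-increasing in $r$, we have $\Sigma(S)\le3|S|+4\sum_{r\ge1}n_{4r}(S)$.
\end{proof}

We now place ourselves under the assumptions of Theorem \ref{thm2}. If $m=1$, the configurations of $\hat D$ take values in $\{0,1\}$ and have no two adjacent zeros. So $\Delta_i(y)=y$ whenever $y\in\hat D$ and $y^i=0$, and on $\hat D$ both $\Ge$ and $\Gamma$ are those of the constant intensity $\phi(1)$. In both cases we may therefore rescale time and assume $\phi\equiv\Phi=1$.

Fix $t$ and $x\in\hat D$. The \emph{age} of a spike at time $s$ is $t-s$. Let $\xi_i$ be the set of ages of the spikes of neuron $i$. The $\xi_i$ are independent Poisson processes of rate one on $[0,t]$. By repeating a sequence that produces $x$, we can write $x$ as the outcome of a sequence in which every neuron spikes at least $m$ times. We regard it as a fixed past, and give its spikes distinct deterministic ages larger than $t$, decreasing along the sequence.

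A \emph{site} is a pair $(i,k)\in V\times\{1,\dots,m\}$, and $\tau_{(i,k)}$ is the $k$-th smallest age of neuron $i$, the past included. Then
\begin{equation}\label{ages}
X_t^j=\min\left\{m,\ \#\{(i,k):i\sim j,\ \tau_{(i,k)}<\tau_{(j,1)}\}\right\}.
\end{equation}
Call two distinct sites adjacent if their neurons are equal or neighbours. A site is adjacent to at most $\bar d=m(d+1)$ others. By (\ref{ages}), $X_t$ depends only on the comparisons between the ages of adjacent sites.

\begin{Lemma}\label{compare}
If $t\ge1$, then $\In(f(X_t))\le C\,P_t\Gamma(f,f)(x)$, with $C$ depending only on $d$ and $m$.
\end{Lemma}

\begin{proof}
Let $F=f(X_t)$. Fix $i$ and all $\xi_j$ with $j\ne i$. Split $\xi_i$ into its part $\xi'$ in $[0,1]$ and the rest $\xi''$. Let $B$ be the event that $\xi'$ has at least $m$ points. On $B$, the value of $F$ does not depend on $\xi''$. Hence neither does its average $\bar F$ over $\xi'$ conditioned on $B$. With an independent copy $\tilde\xi'$ of $\xi'$,
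\[
\Var_{\xi_i}(F)\le\E(F-\bar F)^2\le\frac{\E\big[F(\xi',\xi'')-F(\tilde\xi',\xi'')\big]^2}{\PP(B)}=\frac{2\,\E\Var_{\xi'}(F)}{\PP(B)} .
\]
The Poincar\'e inequality for the Poisson process \cite[Theorem 18.7]{L-P} states that $\Var H(\xi')\le\int_0^1\E[H(\xi'\cup\{s\})-H(\xi')]^2ds$. Adding the age $s$ means inserting a spike at time $t-s$. Averaging over the other variables and summing over $i$, we find
\[
\In(F)\le\frac2{\PP(B)}\int_0^1P_{t-s}J_sf(x)\,ds\le\frac{4\gamma(1)}{\PP(B)}P_t\Gamma(f,f)(x),
\]
by Lemma \ref{slide}.
\end{proof}

It remains to verify (\ref{harnack}). We surround the prescribed neurons by a random region of comparable size, and show that their effect can be imitated by suitable ages inside this region.

\begin{Lemma}\label{pin}
There are $t_1\ge1$, $K\ge1$ and $c>0$, depending only on $d$ and $m$, such that for $t\ge t_1$ the variable $Y=X_t$ satisfies (\ref{harnack}) with $\eta=c/\Lambda\le1$.
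\end{Lemma}

\begin{proof}
Let $\varepsilon=4^{-m(\bar d+2)}$. Choose $t_0$ so that a Poisson variable of mean $t_0$ is smaller than $m$ with probability at most $\varepsilon$, and put $t_1=t_0+1$. Divide $[0,t_0]$ into consecutive intervals $I_1,\dots,I_{Q-1}$ of length at most $\varepsilon$, and let $I_Q=(t_0,\infty)$. Then $\PP(\tau_v\in I_q)\le\varepsilon$ for every site $v$ and every $q$.

The case $S=\emptyset$ is trivial. Fix $S\ne\emptyset$ and a value $\sigma$ of $\xi_S$ with distinct ages. Let $\tau'$ and $X'$ be the ages and the configuration obtained on replacing $\xi_S$ by $\sigma$. We have to bound $\PP(X'\in A)$ in terms of $a=\PP(X_t\in A)$, and may assume $a>0$.

Let $U_0=S\times\{1,\dots,m\}$, so that $\tau'=\tau$ outside $U_0$. Give class $0$ to the sites of $U_0$, and class $q$ to any other site $v$ with $\tau_v\in I_q$. Let $U$ be the set of sites that can be reached from $U_0$ by a path along which the class never decreases. If $u\in U$ is adjacent to $v\notin U$, then the class of $v$ is positive and smaller than that of $u$. Thus
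\begin{equation}\label{boundary}
\tau'_v<\tau'_u\quad\text{and}\quad\tau'_v=\tau_v\le t_0\qquad\text{for adjacent }u\in U,\ v\notin U .
\end{equation}

\emph{Step 1: the size of $U$.} Call a set of sites \emph{admissible} if it contains $U_0$ and each of its connected components meets $U_0$. An admissible set of size at most $n$ is identified by exploring it from $U_0$ with at most $\bar dn$ yes or no questions. So there are at most $2^{\bar dn}$ such sets.

The set $U_q$ of sites of $U$ of class at most $q$ is admissible. Suppose that $|U|>n\ge2^Q|U_0|$. Then $|U_q|>2|U_{q-1}|$ for some $q\ge1$, and the largest such $q$ satisfies $|U_q|>2^{-Q}n$. More than half of the sites of $U_q$ have class $q$, and they belong to at least $|U_q|/(2m)$ distinct neurons outside $S$. A union bound over $q$, the set $U_q$ and this subset gives, by independence,
\[
\PP(|U|>n)\le Q\sum_{j>2^{-Q}n}2^{\bar dj}\,2^j\,\varepsilon^{j/(2m)}\le2Q\,2^{-2^{-Q}n}.
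\]
With $c_0=2^{-Q}\log2$ and $K_0=2^{m+1}Q$, it follows that for all real $n\ge0$,
\begin{equation}\label{tail}
\PP(|U|>n)\le K_0^{|S|}e^{-c_0n}.
\end{equation}
Indeed, for $n<2^Q|U_0|$ the right side exceeds $1$.

\emph{Step 2: imitation.} Fix a deterministic admissible set $O$. We claim that, almost surely on the event $\{U=O,\ X'\in A\}$,
\begin{equation}\label{imitate}
\PP\left(X_t\in A\mid(\tau_v)_{v\notin O}\right)\ge e^{-C_1\Lambda|O|},
\end{equation}
where $C_1$ depends only on $d$ and $m$.

On this event, if $O$ contains sites of neuron $i$, they are $(i,k+1),\dots,(i,m)$ for some $k\ge0$, and $\tau_{(i,k)}\le t_0$ if $k\ge1$, by (\ref{boundary}). Since $t\ge t_0+1$, the conditional law of $\tau_{(i,k+1)},\dots,\tau_{(i,m)}$ given the first $k$ ages has density at least $e^{-t_1}$ on the increasing sequences in $(t_0,t_0+1)$. So the left side of (\ref{imitate}) is at least $e^{-t_1|O|}$ times the volume of the set of \emph{good} vectors. Here $z\in(t_0,t_0+1)^O$ is good if it is increasing within each neuron and, together with $(\tau_v)_{v\notin O}$, produces through (\ref{ages}) a configuration in $A$.

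By (\ref{boundary}), for any $z\in(t_0,t_0+1)^O$, two adjacent sites that are not both in $O$ compare as they do under $\tau'$. In case (ii) we take all $z$ that are ordered like $\tau'$ on $O$. They produce $X'$, so they are good, and their volume is $1/|O|!\ge(mN)^{-|O|}$.

In case (i) sites are neurons. Let $Z\ne\emptyset$ be the set of zeros of $X'$, that is, of local minima of $\tau'$. If $O\setminus Z$ is not empty, equip it with the forest of Lemma \ref{forest}(a). We take all $z$ such that
\[
z_v<t_0+\tfrac12\ \text{ on }O\cap Z,\qquad z_v>t_0+\tfrac12\ \text{ on }O\setminus Z,
\]
and $z_{p(v)}<z_v$ whenever $v,p(v)\in O\setminus Z$. These vectors again produce $X'$:
\begin{itemize}
\item A neuron of $O\cap Z$ has all its neighbours in $O\setminus Z$, by (\ref{boundary}) and because zeros are not adjacent. So it remains a local minimum.
\item A neuron of $O\setminus Z$ has a larger age than its parent, whether the parent lies in $O\setminus Z$, in $O\cap Z$ or outside $O$. So it is not a local minimum.
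\item A neuron outside $O$ compares with all its neighbours as before.
\end{itemize}
By (\ref{hook}) and (\ref{Theta}), their volume is $2^{-|O|}\prod_vh_v^{-1}\ge2^{-|O|}e^{-16\Theta(G)|O|}$. Since $\Lambda\ge\log2$, (\ref{imitate}) follows in both cases.

\emph{Step 3: conclusion.} The left side of (\ref{imitate}) has expectation $a$. By Markov's inequality, $\PP(U=O,\ X'\in A)\le e^{C_1\Lambda|O|}a$. Summing over the admissible sets of size at most $n$ and using (\ref{tail}), we get
\[
\PP(X'\in A)\le e^{C_2\Lambda n}a+K_0^{|S|}e^{-c_0n},\qquad C_2=C_1+\bar d .
\]
We choose $n=\log(1/a)/(2C_2\Lambda)$ and $\eta=c_0/(2C_2\Lambda)\le1/2$. The right side becomes $a^{1/2}+K_0^{|S|}a^\eta\le(2K_0)^{|S|}a^\eta$.
\end{proof}

\subsection{proof of Theorem \ref{thm2}}
For $\phi\equiv1$ and $t\ge t_1$, Lemmas \ref{crit}, \ref{pin} and \ref{compare} give
\[
\Ent_{P_t}(f^2)(x)\le\frac{200+16\log K}{c}\,\Lambda\,\In(f(X_t))\le C\Lambda\,P_t\Gamma(f,f)(x).
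\]
Passing to the constant intensity $\phi(1)$ multiplies both time and $\Gamma$ by $\phi(1)$. \qed

\section{proof of the bounds for the invariant measure}\label{sec4}

\subsection{proof of Theorem \ref{thm3}}
The upper bounds follow from Theorem \ref{thm2} by letting $t\to\infty$.

For the lower bounds we test $(LS)$ on indicators. Let $\emptyset\ne A\subset\hat D$, and suppose that from each of its points the process leaves $A$ at rate at most $q$. Under $\pi$ the flows into and out of $A$ are equal, so $\pi(\Gamma(1_A,1_A))\le q\,\pi(A)$. Hence
\begin{equation}\label{test}
\CLS\ge\frac1q\log\frac1{\pi(A)} .
\end{equation}

(i) Let $\emptyset\ne S\subsetneq V$ and $A=\{y\in\hat D:y^i=1\text{ for all }i\in S\}$. Only a spike in $S$ can lead out of $A$, so we may take $q=\phi(1)|S|$. Letting $t\to\infty$ in (\ref{ages}), we see that under $\pi$ the zeros are the local minima of i.i.d.\ exponential ages. Thus $A$ occurs exactly when, for some forest on $S$, every vertex of $S$ has a larger age than its parent. In particular $\pi(A)>0$. There are at most $d^{|S|}$ forests, so (\ref{hook}) and Lemma \ref{forest}(b) give
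\[
\Sigma(S)\le8\log\frac1{\pi(A)}+(3+8\log d)\,|S| .
\]
Moreover, $S$ contains at least $|S|/(d^2+1)$ vertices at mutual distance at least $3$. They are local minima independently of each other, each with probability at least $1/(d+1)$. Hence
\[
|S|\le(d+1)(d^2+1)\log\frac1{\pi(A)} .
\]
Together these bounds give $\log(1/\pi(A))\ge c\,\Sigma(S)$. We insert this in (\ref{test}) and maximise over $S$.

(ii) Let $i_1,\dots,i_\ell$ be an induced path, and
\[
A=\{y\in\hat D:\ y^{i_1}=0,\ y^{i_2}=\dots=y^{i_\ell}=1\}.
\]
This set is reached if all the other neurons spike, followed by $i_\ell,\dots,i_1$. Only spikes on or next to the path can lead out of it, so we may take $q=(d+1)\ell\Phi$.

Suppose that every neuron has spiked before time $t$, and that $X_t\in A$. As $m\ge2$, a potential equal to $1$ means exactly one input since the last spike. The argument at the end of section \ref{sec2} then shows that the ages $s_k$ of the last spikes of the $i_k$ satisfy $s_1<\dots<s_\ell$. In the thinning construction, neuron $i_k$ has a letter of age $s_k$, and no letter $(i_k,z)$ with $z\le\delta$ of smaller age. The expected number of $\ell$-tuples of letters with these properties is at most
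\[
\int_{0<s_1<\dots<s_\ell}\prod_{k=1}^\ell\Phi e^{-\delta s_k}\,ds=\frac{(\Phi/\delta)^\ell}{\ell!}\le\Big(\frac{e\Phi}{\delta\ell}\Big)^\ell .
\]
Letting $t\to\infty$, we obtain the same bound for $\pi(A)$, and (\ref{test}) concludes. \qed

\subsection{proof of Corollary \ref{cor}}
Write $r_G=\diam(G)$. A geodesic is an induced path, and $r_G\to\infty$ when $N\to\infty$ with $d$ fixed. So the first assertion follows from Theorem \ref{thm3}.

Now let $G$ be vertex-transitive, and let $\beta(r)$ be the size of a ball of radius $r$. The balls of radius $\lfloor(r-1)/2\rfloor$ around the vertices counted by $n_r(S)$ are disjoint and contained in $S$, and $n_r(S)=0$ for $r>r_G$. Hence
\[
\Theta(G)\le2\sum_{r=0}^{r_G}\frac1{\beta(r)} .
\]
By a theorem of Tessera and Tointon \cite[Corollary 1.5]{T-T}, there is an absolute constant $C_0$ such that, if $r\ge C_0$ and $\beta(r)\le r^2/C_0$, then $\beta(r')\le C_0(r'/r)\beta(r)$ for all $r'\ge r$. Taking $r'=r_G$, we see that in all cases
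\[
\frac1{\beta(r)}\le C\Big(\frac1{r^2}+\frac{r_G}{rN}\Big),\qquad1\le r\le r_G .
\]
Summing over $r$ gives $\Theta(G)\le C'(1+r_G\log N/N)$.

Conversely, take a geodesic of length $r_G$ starting at a vertex $v$, and $S=V\setminus\{v\}$. Then $n_r(S)\ge\lfloor r_G/r\rfloor$, so that $\Theta(G)\ge r_G\log r_G/(2N)$. Consequently
\[
1+\frac{r_G}N\log N=1+\frac{r_G}N\log r_G+\frac{r_G}N\log\frac N{r_G}\le2+2\Theta(G)\le4\Theta(G),
\]
and Theorem \ref{thm3}(i) completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{A-L} C. An\'e and M. Ledoux, \emph{On logarithmic Sobolev inequalities for continuous time random walks on graphs}, Probab. Theory Related Fields 116 (2000).

\bibitem{B-C-L-S} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, \emph{Sobolev inequalities in disguise}, Indiana Univ. Math. J. 44 (1995).

\bibitem{B-G-L} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

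\bibitem{B-B-S} S. Billey, K. Burdzy and B. Sagan, \emph{Permutations with given peak set}, arXiv:1209.0693.

\bibitem{B-P} K. Burdzy and S. Pal, \emph{Twin peaks}, arXiv:1606.08025.

\bibitem{C-L-V} Z. Chen, K. Liu and E. Vigoda, \emph{Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion}, arXiv:2011.02075.

\bibitem{D-SC} P. Diaconis and L. Saloff-Coste, \emph{Logarithmic Sobolev inequalities for finite Markov chains}, Ann. Appl. Probab. 6 (1996).

\bibitem{G-L} A. Galves and E. L\"ocherbach, \emph{Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets}, J. Stat. Phys. 151 (2013).

\bibitem{H-P} P. Hodara and I. Papageorgiou, \emph{Poincar\'e type inequalities for compact degenerate pure jump Markov processes}, Mathematics 7 (2019); arXiv:1803.10745.

\bibitem{H-P2} P. Hodara and I. Papageorgiou, \emph{Concentration and Poincar\'e type inequalities for a degenerate pure jump Markov process}, arXiv:1904.07090.

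\bibitem{K-L-L-M} P. Keevash, N. Lifshitz, E. Long and D. Minzer, \emph{Hypercontractivity for global functions and sharp thresholds}, J. Amer. Math. Soc. 37 (2024).

\bibitem{K-L-M} N. Keller, N. Lifshitz and O. Marcus, \emph{Sharp hypercontractivity for global functions}, arXiv:2307.01356.

\bibitem{Kn} D. E. Knuth, \emph{The Art of Computer Programming, Vol. 3}, Addison-Wesley, 1973.

\bibitem{L-P} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{Pa} I. Papageorgiou, \emph{Modified log-Sobolev inequality for a compact pure jump Markov process with degenerate jumps}, J. Stat. Phys. 178 (2020), 1293--1318.

\bibitem{S-T-Y} J. Salez, K. Tikhomirov and P. Youssef, \emph{Upgrading MLSI to LSI for reversible Markov chains}, J. Funct. Anal. 285 (2023).

\bibitem{St} R. P. Stanley, \emph{Promotion and evacuation}, Electron. J. Combin. 16(2) (2009).

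\bibitem{T-T} R. Tessera and M. Tointon, \emph{A finitary structure theorem for vertex-transitive graphs of polynomial growth}, Combinatorica 41 (2021); arXiv:1908.06044.

\bibitem{Wu} L. Wu, \emph{A new modified logarithmic Sobolev inequality for Poisson point processes and several applications}, Probab. Theory Related Fields 118 (2000).

\end{thebibliography}

\end{document}
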